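# Dimension-independent Parameter Counts for Transformers on Low-dimensional Sets: Sharp Rates and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation bounds for neural networks on a $d$-dimensional manifold in $\mathbb R^D$ typically spend at least $D$ parameters on the layer that reads the input. We show that transformers can avoid this cost. We consider single-head transformers, with softmax or ReLU attention, that read one coordinate per token and have no trainable embedding. Their depth and token dimension are absolute constants, and their weights are polynomially bounded in the number $l$ of tokens. With feed-forward width $W$, they have $O(W)$ parameters in total. For $\beta$-Hölder functions, $0<\beta\le1$, on manifolds in the unit ball with reach bounded below and volume bounded above, we prove the uniform error bound $C(W\log l)^{-\beta/d}$ whenever $W\ge16d$ and $l\ge\max\{D,W^3\}$, with $C$ independent of $D$. In particular, one architecture with $O(d)$ parameters has error tending to zero as $D\to\infty$. If the geometric bounds admit small perturbations of a sphere, both the rate and the order $d$ are optimal in this network class. We also prove a converse: for sets described by a bound on their covering numbers, such an architecture exists if and only if the bound is polynomial. It need not exist if attention is replaced by mean pooling. As an application, we obtain the minimax regression rate for bounded responses, with a constant and a parameter count that are both independent of $D$.

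**Keywords:** Approximation theory; Hölder continuity; manifold hypothesis; Minkowski dimension; sketching; transformer networks.

## 1. Introduction

A transformer applies the same weights at every token, so the size of its blocks is not tied to the length of its input. The manifold hypothesis suggests that the difficulty of a learning problem is not tied to that length either. It is natural to ask whether these two facts can be combined.

Shi and Labate [1] took a step in this direction. For a $\beta$-Hölder function on a $d$-dimensional manifold in $\mathbb R^D$, they give a ReLU-attention transformer with $O(N)$ blocks and error $CN^{-\beta/d_e}$. The constant $C$ is independent of $D$, and $d_e\gg d$ is a Johnson–Lindenstrauss dimension. The ambient dimension survives in the embedding matrix, which has $d_eD$ entries. This leaves the following question.

*Can the total number of parameters of a transformer be independent of the ambient dimension, and for which data is this possible?*

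We answer it for networks of fixed depth whose weights are polynomially bounded in the number of tokens. Token $i$ receives only the coordinate $x_i$ and its position. Theorem 1 states that, for $0<\beta\le1$, a transformer $T$ with $O(W)$ parameters achieves

$$
\sup_{x\in\mathcal M}|T(x)-f(x)|\le C\,(W\log D)^{-\beta/d},\qquad 16d\le W\le D^{1/3}. \tag{1}
$$

Here $\mathcal M$ lies in the unit ball, $f$ has Hölder norm at most one, and $C$ depends only on $\beta$, $d$ and bounds on the reach and volume. Larger widths are covered by padding the input with zeros. Theorem 3 shows that, among hypotheses on covering numbers, finite Minkowski dimension is exactly the one that permits a parameter count independent of $D$.

### 1.1. Why the parameter count matters

At a fixed accuracy and for large $D$, nearly all the parameters of the network in [1] lie in its embedding. A fully-connected network has the same problem in its first layer. Freezing that layer at a random value removes the need to train it, but the model must still store it.

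In our construction the attention blocks generate the embedding from $O(d)$ integers and apply it to the input. Each weight needs $O(\log l)$ bits. When no padding is needed, the whole model therefore takes $O(d\log D)+C\varepsilon^{-d/\beta}$ bits at accuracy $\varepsilon$, and our lower bounds show that both terms are necessary. The decay of (1) in $D$ occurs because a longer input supplies more tokens, and these let a fixed number of blocks read more bits from each weight.

### 1.2. Literature review

Intrinsic rates for ReLU networks on manifolds and on sets of small Minkowski dimension appear in [2–4], and constants independent of $D$ are obtained in [5]. For transformers on manifolds, Havrilla and Liao [6] treat ReLU attention. Shi and Liao [7] treat softmax attention with $O(\varepsilon^{-d/\beta})$ parameters, where the implied constant grows at least linearly in $D$. The general transfer principle of [8] gives parameter counts with constants that depend on the input size.

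Bounds independent of the input length are known under other hypotheses, such as anisotropic smoothness [9] or continuity in the empirical measure of the tokens [10,11]. We assume no symmetry of the target and no relation between the data and the coordinate axes. To our knowledge, no parameter count independent of $D$ was previously known in this setting.

Our proofs draw on several earlier ideas. Compression by a random linear map follows [1,5], and chaining over secants is used for manifold embeddings in [12,13]. Our map combines CountSketch [14], products of signs with limited independence [15], and, for general sets, limited-independence Johnson–Lindenstrauss matrices [16]. Describing transformers by array programs goes back to [17]. Integer division at fixed depth appears in [18], addressing by quadratic scores in [19], and multiplication by expanding the softmax in [20]. Storing many bits in one weight is the method of [21,22], and coding a function by its increments is due to Kolmogorov and Tikhomirov [23]. Our converse uses concentration of measure to produce adversarial examples, as in [24].

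### 1.3. ReLU and softmax attention

The analysis in [1] covers ReLU attention. It leaves open the softmax case and generalization bounds with constants independent of $D$. We treat both kinds of attention by showing that each can carry out the same five instructions. ReLU attention does so exactly, and softmax attention does so to any inverse polynomial accuracy.

### 1.4. Our contributions

- *A parameter count independent of $D$.* Theorem 1 removes the trainable embedding, uses constant depth, and has the exponent $\beta/d$ in place of $\beta/d_e$.
- *Matching lower bounds.* Theorem 2 shows that, at fixed depth and token dimension and with polynomially bounded weights, the rate is sharp and the width must be proportional to $d$.
- *A converse.* Theorem 3 characterizes the covering conditions under which a fixed architecture of this kind suffices.
- *The role of attention.* Theorem 4 shows that weight sharing with mean pooling fails on some sets with polynomial covering numbers, even with arbitrary real weights.

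Section 2 gives the definitions, Section 3 states and proves the theorems, and Section 4 treats regression.

## 2. Notation and Definitions

We write $[n]=\{0,\dots,n-1\}$ and $\varrho(t)=\max\{0,t\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathbb B^D$ is the closed unit ball, and $\mathbb S^d$ is the unit $d$-sphere. We let $\mathcal N(\mathcal X,\delta)$ be the least size of a $\delta$-net contained in $\mathcal X$. Throughout, $\beta\in(0,1]$. Constants $C,c$ may change between occurrences and never depend on $D$, $l$ or $W$.

**Definition 1 (Hölder class).** The class $\mathcal H(\beta,\mathcal X)$ consists of the functions $f:\mathcal X\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|^\beta$.

By McShane's theorem and truncation, a bounded $\beta$-Hölder function on a subset of Euclidean space extends to the whole space with the same bound and Hölder constant.

**Definition 2 (Classes of domains).** Let $\mathfrak M_D(d,\tau,\mathsf v)$ be the class of compact smooth $d$-dimensional submanifolds of $\mathbb R^D$, without boundary, that lie in $\mathbb B^D$ and have reach at least $\tau$ and volume at most $\mathsf v$.

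A *profile* is a nonincreasing function $\mathsf N:(0,1]\to[2,\infty)$. Let $\mathfrak X_D(\mathsf N)$ be the class of compact $\mathcal X\subset\mathbb B^D$ with $\mathcal N(\mathcal X,\delta)\le\mathsf N(\delta)$ for all $\delta\le1$, and put

$$
\dim\mathsf N=\limsup_{\delta\to0}\frac{\log\mathsf N(\delta)}{\log(1/\delta)}.
$$

**Definition 3 (Transformer network).** Let $l\ge\max\{D,2\}$ and $k\ge2$. Pad $x\in\mathbb R^D$ with zeros to length $l$, and let $E(x)\in\mathbb R^{k\times l}$ have columns $(x_i,\,i/l,\,0,\dots,0)^\top$, $i\in[l]$. A block maps $H$ to $H'+FFN(H')$, where

$$
H'=H+VH\,\sigma\big((KH)^\top QH\big),\qquad FFN(h)=A_2\varrho(A_1h+b_1)+b_2 .
$$

Here $Q,K,V\in\mathbb R^{k\times k}$, and the feed-forward layer acts on each column and has $W$ hidden units. The map $\sigma$ is either entrywise ReLU or columnwise softmax. A transformer applies $L$ blocks to $E(x)$ and returns the sum of the first row.

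With ReLU attention, this is the model of [1] with the embedding fixed to the inclusion and the positional encoding fixed to $i/l$.

**Definition 4 (Transformer network class).** For $\kappa\ge1$, let $\mathcal T(L,k,W,l,\kappa)$ be the class of such transformers whose parameters all have absolute value at most $l^\kappa$. The number of parameters, zero or not, is $L(3k^2+2kW+W+k)$.

**Definition 5 (Worst-case error).** For a class $\mathcal F$ of functions and a class $\mathfrak X$ of domains, let

$$
\mathcal E(\mathcal F,\mathfrak X)=\sup_{\mathcal X\in\mathfrak X}\ \sup_{f\in\mathcal H(\beta,\mathcal X)}\ \inf_{F\in\mathcal F}\ \sup_{x\in\mathcal X}|F(x)-f(x)|.
$$

## 3. Results

Theorems 1–3 hold for either choice of $\sigma$.

**Theorem 1.** *There are absolute constants $L_0,k_0,\kappa_0$ such that the class $\mathcal T_0(W,l)=\mathcal T(L_0,k_0,W,l,\kappa_0)$ has the following property. For all $d,\tau,\mathsf v,\beta$ there is $C$ such that, for every $D$, every $W\ge16d$ and every $l\ge\max\{D,W^3\}$,*

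$$
\mathcal E\big(\mathcal T_0(W,l),\mathfrak M_D(d,\tau,\mathsf v)\big)\le C\,(W\log l)^{-\beta/d}.
$$

**Theorem 2.** *Fix $L,k,\kappa$. Let $\tau\le1/4$, $\mathsf v\ge\operatorname{vol}(\mathbb S^d)$ and $D>d$.*

*(a) There is $c=c(d,L,k,\kappa)>0$ such that, for $l\ge\max\{D,W\}$,*

$$
\mathcal E\big(\mathcal T(L,k,W,l,\kappa),\mathfrak M_D(d,\tau,\mathsf v)\big)\ge c\,(W\log l)^{-\beta/d}.
$$

*(b) There is $c_*=c_*(L,k,\kappa)>0$ such that, if $W\le c_*d$ and $l=D$, this error is at least $1/5$ for all sufficiently large $D$.*

**Theorem 3.** *Let $\mathsf N$ be a profile.*

*(a) If $\mathsf N(\delta)\le\Lambda\delta^{-d}$ for all $\delta\le 1$, where $d\in\mathbb N$, there are $C$ and $a$, depending only on $d,\Lambda,\beta$, such that for $W\ge16d$ and $l\ge\max\{D,W^a\}$,*

$$
\mathcal E\big(\mathcal T_0(W,l),\mathfrak X_D(\mathsf N)\big)\le C\left(\frac{\log^2(W\log l)}{W\log l}\right)^{\beta/d}.
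$$

*(b) If $\mathcal E\big(\mathcal T(L,k,W,D,\kappa),\mathfrak X_D(\mathsf N)\big)<1/5$ for some fixed $L,k,W,\kappa$ and all large $D$, then $\dim\mathsf N\le C(L,k,\kappa)\,W$.*

*Consequently, a fixed choice of $L,k,W,\kappa$, with $l=D$, achieves error below $1/5$ for all large $D$ if and only if $\dim\mathsf N<\infty$. In that case a fixed choice achieves error tending to zero.*

A *mean-pooling network* is a softmax transformer with $Q=K=0$ in every block.

**Theorem 4.** *For all $L,W$ and all sufficiently large $D$, there are a finite set $\mathcal X\in\mathfrak X_D(17\delta^{-4})$ and a linear $f\in\mathcal H(\beta,\mathcal X)$ on which every mean-pooling network with $L$ blocks and width $W$ has uniform error at least $1/5$. This holds for any token dimension, any $l\ge D$ and any real weights.*

**Remark 1.** The lower bounds in Theorems 2 and 3 use only the covering numbers of the network class. For instance, the proof of Theorem 2(b) shows that, for large $D$, every family of at most $D^{d/6}$ Borel functions has error above $1/5$. Thus some growth in the size or precision of the weights is unavoidable for any model with a fixed number of parameters.

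**Example 1 (Choosing the width).** By Theorem 1, accuracy $\varepsilon$ is reached with

$$
W=16d+\left\lceil \frac{C\,\varepsilon^{-d/\beta}}{\log D}\right\rceil,\qquad l=\max\{D,W^3\}.
$$

The parameter count is at most $C\varepsilon^{-d/\beta}$ for every $D\ge2$ and $\varepsilon\le1$. Suppose that $\varepsilon<1/5$, that $D$ is large, and that no padding is needed. Under the hypotheses of Theorem 2, both terms in $W$ are then necessary up to constant factors.

### 3.1. Proof of Theorem 1

We begin with five lemmas.

**Lemma 1 (Stability).** *Fix $L,k,\kappa$ and let $W\le l$. On inputs and weights bounded by $l^\kappa$, a composition of $L$ blocks is bounded by $l^C$ and is $l^C$-Lipschitz in the inputs and weights jointly, in the maximum norm. Hence, for $0<\eta<1$, the class $\mathcal T(L,k,W,l,\kappa)$ has an $\eta$-net $\mathcal F$ in the uniform norm on $\mathbb B^D$ with*

$$
\log|\mathcal F|\le C_1W\log(l/\eta). \tag{2}
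$$

*The constants $C,C_1$ depend only on $L,k,\kappa$.*

*Proof.* The network consists of boundedly many sums, matrix products of inner dimension at most $\max\{k,l\}$, ReLU maps and softmax maps. Softmax is bounded by one and is $2$-Lipschitz in the maximum norm. Each operation therefore preserves polynomial bounds on size and Lipschitz constant. To obtain (2), round the $O(W)$ weights to a grid of mesh $\eta l^{-C-1}$. □

An *array* is a vector indexed by $i\in[l]$. A *program* starts with the arrays $(x_i)$ and $(i)$. Each of its instructions creates an array $c$ from earlier arrays $a,b,v$ in one of the following ways.

- **(I1)** $c_i=\alpha_0+\alpha_1a_i+\alpha_2b_i$ with constants of absolute value at most $l$, or $c_i=\varrho(a_i)$.
- **(I2)** $c_i=a_ib_i$.
- **(I3)** $c_i=\lfloor a_i/b_i\rfloor$, for integer arrays with $0\le a_i<l$ and $b_i\ge1$.
- **(I4)** $c_i=\sum_jv_j\mathbf 1\{a_j=b_i\}$, for integer arrays $a,b$.
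- **(I5)** $c_i=\omega_{\min\{i,W-1\}}$, for a prescribed list $\omega_0,\dots,\omega_{W-1}\in[l]$.

The output is the sum of the last array. In our programs, the arrays required to be integers never depend on $x$.

**Lemma 2 (Programs are transformers).** *For every $n$ there are $L,k,\kappa$ with the following property. If $W\le l$, then every program with at most $n$ instructions is approximated within $1/l$ on $\mathbb B^D$ by a member of $\mathcal T(L,k,W,l,\kappa)$.*

*Proof.* All arrays are bounded by $l^{C}$, with $C=C(n)$. Give each new array its own row of the hidden state, which is zero until it is written.

A block with $V=0$ can add to a row a constant and any combination of $W$ ReLU units. Since $t=\varrho(t)-\varrho(-t)$, this realizes (I1) exactly and supplies the rows $(1)$ and $(i)$. It also realizes (I5), which is $\omega_0$ plus a combination of the units $\varrho(i-j)$, $j\in[W]$. To output the last array $c$, form $c-x$ in a new row and add it to the first row.

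A block with zero feed-forward layer can write $\sum_jv_j\sigma(s)_{ji}$, where the score $s_{ji}$ is any bilinear form in columns $j$ and $i$.

*ReLU attention.* Boundedly many blocks compute $\sum_jv_j\psi(a_j-b_i)$ whenever $\psi$ is a fixed combination of translates of $\varrho$. The choice $\psi(t)=\varrho(1-|t|)$ gives (I4). Next let $\psi$ be piecewise linear, equal to $t$ on $[-\frac14,\frac14]$ and zero outside $[-\frac12,\frac12]$. For $\lambda\ge4\max_i|a_i|$,

$$
\lambda\sum_jb_j\,\psi(j-i+a_i/\lambda)=a_ib_i,
$$

which gives (I2). Instruction (I3) follows from

$$
1+\lfloor a_i/b_i\rfloor=\sum_{j\in[l]}\big(\varrho(a_i-jb_i+1)-\varrho(a_i-jb_i)\big).
$$

*Softmax attention.* Let $e_j=\varrho(1-j)$, the indicator of $j=0$, and let $\lambda\ge2$ be a parameter. The scores $e_j(u_i+\log(l-1))$ and values $e_j$ produce exactly the logistic function $\varsigma(u_i)=1/(1+\exp(-u_i))$. Since $\varsigma''(1)\ne0$,

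$$
\frac{\lambda^2}{\varsigma''(1)}\big(\varsigma(1+a_i/\lambda)+\varsigma(1-a_i/\lambda)-2\varsigma(1)\big)=a_i^2+O(a_i^4/\lambda^2).
$$

Polarization gives (I2). We may therefore form any products needed to make the scores below bilinear.

For (I3), use the scores $\lambda\big(j(2a_i-b_i+1)-j^2b_i\big)$ and the values $j$. From $j-1$ to $j$, the score changes by $\lambda(2(a_i-jb_i)+1)$. Its maximum is thus at $j=\lfloor a_i/b_i\rfloor$, with a gap of at least $\lambda$. The error is at most $l^2\exp(-\lambda)$.

For (I4), use the scores $e_j\log\lambda-(1-e_j)\lambda(a_j-b_i)^2$ and the values $\lambda(1-e_j)v_j$. The result is

$$
\frac{\lambda\sum_{j\ne0}v_j\exp(-\lambda(a_j-b_i)^2)}{\lambda+\sum_{j\ne0}\exp(-\lambda(a_j-b_i)^2)}
=\sum_{j\ne0}v_j\mathbf 1\{a_j=b_i\}+O(l^C/\lambda).
$$

Uniform attention with the values $le_jv_j$ and $le_ja_j$ copies $v_0$ and $a_0$ to every token. We then add the missing term $v_0\varrho(1-|a_0-b_i|)$.

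The program is now a bounded sequence of steps. Each has weights at most $l^C\lambda^2$, and has error at most $l^C/\lambda$ when its inputs are exact. Its auxiliary rows are not read afterwards. Choose the parameters $\lambda$ from the last step to the first. Once the later steps are fixed, Lemma 1 bounds their joint Lipschitz constant by a power of $l$. A sufficiently large power $\lambda$ of $l$ then makes the current step contribute at most $1/l$ divided by the number of steps. All exponents depend only on $n$. □

We will describe programs by formulas. A *table* with boundedly many indices, and at most $l$ index tuples, is stored as an array in mixed radix. Instruction (I3) recovers the indices from the position. Instruction (I4) reads a table at a computed address or sums it over an index. Remainders and comparisons of integers follow from (I1)–(I3). Unused positions are masked by a comparison and given admissible values.

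Thus a formula of bounded length in these operations is a program of bounded length, provided that each subformula has at most $l$ index tuples and each dividend lies in $[l]$. The ranges of the sums do not affect the length. We call a program *short* if its length is bounded by an absolute constant.

Put

$$
w=\lfloor\tfrac12\log_2l\rfloor,\qquad B=Ww.
$$

**Lemma 3 (Storage).** *Suppose $1\le B\le l$. Short programs compute the table $(2^t)_{0\le t\le w}$ and any prescribed list of $n$ integers in $[2^t]$ with $1\le t\le w$ and $nt\le B$.*

*Proof.* For $1\le u\le2^w$, the indicator that $u$ is a power of two is $\pi(u)=\mathbf 1\{2^w\bmod u=0\}$. Hence

$$
2^t=\sum_uu\,\pi(u)\,\mathbf 1\Big\{\sum_{u'<u}\pi(u')=t\Big\}.
$$

Each subformula has at most $4^w\le l$ index tuples.

Pack the bits of the list into $W$ words $\omega_i\in[2^w]$ and load them by (I5). Bit $j$ equals $\lfloor\omega_{\lfloor j/w\rfloor}/2^{j\bmod w}\rfloor\bmod2$. Summing groups of $t$ bits against powers of two recovers the list. □

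We next construct the embedding. Let $q\le b$ be integers, with $b\geq 2$, and choose a prime $p\in(2b,4b)$. For a *seed* $(c_1,\dots,c_q)\in[p]^q$ and $u\in[b]$, define

$$
g(u)=\Big(\sum_{j=1}^qc_j(u+j)^{-1}\Big)\bmod p,\qquad s(u)=\operatorname{sgn}(2g(u)-p+1), \tag{3}
$$

with inverses taken modulo $p$. Cauchy matrices are invertible. For a uniform seed, the values $g(u)$ are therefore uniform and $q$-wise independent. Each $s(u)$ is symmetric and vanishes with probability $1/p$. If $16b^3\le l$, a short program computes the tables $g$ and $s$ from the seed, because

$$
(u+j)^{-1}=\sum_{y\in[p]}y\,\mathbf 1\{(u+j)y\bmod p=1\}.
$$

Now take $b=\lceil l^{1/4}\rceil$ and $m_0\le b$, and use eight independent seeds. Four give signs $s_1,\dots,s_4$. The other four give maps $h_1,\dots,h_4$ of the form $g\bmod m_0$. Let $S_t\in\mathbb R^{m_0\times b}$ have the entry $s_t(u)$ in position $(h_t(u),u)$ and zeros elsewhere. Regarding $\mathbb R^l$ as a subspace of $\mathbb R^{b^4}$, set

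$$
S=S_1\otimes S_2\otimes S_3\otimes S_4:\mathbb R^l\to\mathbb R^m,\qquad m=m_0^4. \tag{4}
$$

If $i$ has base-$b$ digits $i_1,\dots,i_4$, then

$$
(Sx)_\mu=\sum_ix_i\prod_{t=1}^4s_t(i_t)\;\mathbf 1\{(h_1(i_1),\dots,h_4(i_4))=\mu\}.
$$

This sum is a single instruction (I4). So a short program computes $Sx$ when $q\le W$, $m\le l$ and $l$ exceeds an absolute constant.

**Lemma 4 (Embedding).** *Let $\Sigma\subset\mathbb B^l$ satisfy $\mathcal N(\Sigma,\delta)\le\Lambda\delta^{-\gamma}$ for $\delta\le1$, where $\gamma\in\mathbb N$, and let $q=4\gamma\le b$. There is $C_2=C_2(\Lambda,\gamma)\ge1$ with the following property. If $0<\eta\le1/2$ and $\eta^{-C_2}\le m_0\le b$, then with probability at least $1/2$, for all $v,v'\in\Sigma$,*

$$
\|Sv-Sv'\|\le C_2\|v-v'\|^{1/4},\qquad \big|\,\|Sv-Sv'\|-\|v-v'\|\,\big|\le\eta. \tag{5}
$$

*Proof.* Consider one factor of (4) acting on a unit vector with blocks $v_u$, $u\in[b]$. Its image is $Y=\sum_us(u)\,\mathbf e_{h(u)}\otimes v_u$, where the $\mathbf e_j$ are the standard basis vectors.

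Condition on $h$ and expand $\mathbb E\|Y\|^q$. Only terms in which every index occurs an even number of times survive. Each is bounded by the product of the corresponding norms. Summing over pairings gives $\mathbb E\|Y\|^q\le(q-1)!!\le q^{q/2}$.

We also have

$$
\|Y\|^2=\sum_us(u)^2\|v_u\|^2+\sum_{u\ne u'}s(u)s(u')\mathbf 1\{h(u)=h(u')\}\langle v_u,v_{u'}\rangle.
$$

The first sum is at most one and has mean $1-1/p$. The second has mean zero and variance at most $2(1/m_0+1/p)\le3/m_0$. Hence $\mathbb E\|Y\|^2\le1$ and $\mathbb E|\,\|Y\|^2-1|\le3m_0^{-1/2}$. Applying the four independent factors in turn gives, for every fixed $v$,

$$
(\mathbb E\|Sv\|^q)^{1/q}\le q^2\|v\|,\qquad \mathbb E\big|\,\|Sv\|^2-\|v\|^2\big|\le12m_0^{-1/2}\|v\|^2. \tag{6}
$$

For $j\ge0$, let $\Sigma_j$ be a smallest $2^{-j}$-net of $\Sigma$, and let $\pi_jv$ be a point of it nearest to $v$. Let $Z_j$ be the maximum of $\|Sv-Sv'\|/\|v-v'\|$ over distinct $v,v'\in\Sigma_j\cup\Sigma_{j+1}$. There are at most $C2^{2j\gamma}$ pairs, so (6) gives $\mathbb EZ_j\le C2^{j/2}$.

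Apply Markov's inequality to $\sum_j2^{-3j/4}Z_j$. With probability at least $3/4$, we have $Z_j\le C2^{3j/4}$ for all $j$. Summing along the nets yields

$$
\|S(v-\pi_jv)\|\le C2^{-j/4}\qquad(v\in\Sigma,\ j\ge0). \tag{7}
$$

If $2^{-j}<\|v-v'\|\le2^{1-j}$, then also $\|S(\pi_jv-\pi_jv')\|\le4\cdot2^{-j}Z_j\le C2^{-j/4}$. This proves the first bound in (5).

For the second, choose the least $j$ with $2C2^{-j/4}+2^{1-j}\le\eta/2$, where $C$ is the constant in (7). Then $|\Sigma_j|\le\eta^{-C'}$. Since $|a-a'|^2\le|a^2-a'^2|$ for $a,a'\ge0$, (6) shows that a given distance in $\Sigma_j$ changes by more than $\eta/2$ with probability at most $192\eta^{-2}m_0^{-1/2}$. For $C_2$ large, these probabilities sum to at most $1/4$. Combining this with (7) completes the proof. □

**Lemma 5 (Reconstruction).** *Let $\varepsilon>0$ and $R=\lceil1/\varepsilon\rceil$. Take finitely many integers $F_\nu\in[-R,R]$ and functions $\chi_\nu\ge0$. Suppose that some $\chi_\nu(x)\ge1$, and that $|\varepsilon F_\nu-f(x)|\le\zeta$ whenever $\chi_\nu(x)>0$. Then $|\Phi(x)-f(x)|\le\zeta$, where*

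$$
\Phi(x)=\varepsilon\Big(-R+\sum_{t=1-R}^{R}\min\Big\{1,\sum_\nu\mathbf 1\{F_\nu\ge t\}\chi_\nu(x)\Big\}\Big). \tag{8}
$$

*Proof.* Choose $\nu_0$ with $\chi_{\nu_0}(x)\ge1$, and let $F^*=\max\{F_\nu:\chi_\nu(x)>0\}$. The summand is one for $t\le F_{\nu_0}$ and zero for $t>F^*$. Thus $\varepsilon F_{\nu_0}\le\Phi(x)\le\varepsilon F^*$. □

The proof of the theorem has four stages: we embed $\mathcal M$ by (4), choose linear charts, encode $f$ with two bits per grid point, and evaluate (8).

**Proof of Theorem 1.** We may assume that $l$ exceeds a constant $l_0(d,\tau,\mathsf v)$. Otherwise $W\log l$ is bounded and the zero function suffices.

We use three facts about a manifold of reach at least $\tau$. Here $\Pi_x$ is the orthogonal projection onto the tangent space $T_x$.

1. One has $\operatorname{dist}(x'-x,T_x)\le\|x'-x\|^2/(2\tau)$ for all $x,x'\in\mathcal M$. This property is equivalent to having reach at least $\tau$ [25, Theorem 4.18].
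2. One has $\|\Pi_x-\Pi_{x'}\|\le\|x-x'\|/\tau$ [26].
3. A ball of radius $r<\tau/2$ centered on $\mathcal M$ meets it in volume at least $c_dr^d$ [27, Lemma 5.3]. Hence $\mathcal N(\mathcal M,\delta)\le C\delta^{-d}$ for $\delta\le1$.

By the first two facts, if $x\ne x'$ lie within distance $r$ of $z$, all three on $\mathcal M$, then

$$
\frac{x-x'}{\|x-x'\|}\ \text{ lies within }4r/\tau\text{ of a unit vector of }T_z. \tag{9}
$$

**Step 1: Embed the manifold.**

Let $\Sigma$ be the union of $\{0\}$, $\mathcal M$ and the closure of the set of unit secants of $\mathcal M$. It contains all unit tangent vectors.

If a secant has length greater than $\delta$, moving its endpoints to a $\delta^2/4$-net changes its direction by at most $\delta$. By (9), shorter secants have directions within $8\delta/\tau$ of the unit tangent spheres at the points of a $\delta$-net. It follows that $\mathcal N(\Sigma,\delta)\le C\delta^{-4d}$.

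Apply Lemma 4 with $q=16d\le W$ and $\eta=1/10$. The dimension $m$ can be chosen to depend only on $d,\tau,\mathsf v$. Fix seeds for which (5) holds. For $x,x'\in\mathcal M$, we then have

$$
0.9\|x-x'\|\le\|Sx-Sx'\|\le1.1\|x-x'\|,\qquad\|Sx\|\le1.1. \tag{10}
$$

**Step 2: Choose charts.**

Let $r=\min\{1,\tau/40\}$ and take an $r/10$-net of $\mathcal M$. Allowing repetitions, we may assume that its size $J$ depends only on $d,\tau,\mathsf v$. For a net point $z$, let $U_z=\{x\in\mathcal M:\|x-z\|\le r\}$.

The map $S$ is injective on $T_z$. Let $P_z\in\mathbb R^{d\times m}$ have orthonormal rows spanning $ST_z$. By (9), each unit secant $\xi$ of $U_z$ is within $0.1$ of a unit vector $\xi'\in T_z$. Then (5) gives

$$
\|P_zS\xi\|\ge\|S\xi'\|-\|S\xi-S\xi'\|\ge0.7.
$$

Round the entries of $P_z$ to multiples of $1/(10m)$. This changes $P_z$ by at most $0.1$ in operator norm. After rounding, $\varphi_z=P_zS$ satisfies

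$$
\|\varphi_z(x)-\varphi_z(x')\|\ge\tfrac12\|x-x'\|\quad(x,x'\in U_z),\qquad\varphi_z(\mathcal M)\subset[-2,2]^d.
$$

Let $y_z$ be $Sz$ with its entries rounded to multiples of $r/(10m)$, and put

$$
\chi_z(x)=\varrho\big(2-4r^{-2}\|Sx-y_z\|^2\big).
$$

By (10), every $x\in\mathcal M$ has some $\chi_z(x)\ge1$. If $\chi_z(x)>0$, then $\|x-z\|\le(0.71r+0.1r)/0.9<r$, so $x\in U_z$.

The tables $(P_z)$ and $(y_z)$ take a number of bits that depends only on $d,\tau,\mathsf v$. For $l\ge l_0$ they are supplied by Lemma 3, followed by an affine map.

**Step 3: Encode the function.**

Set $G_z=f\circ(\varphi_z|_{U_z})^{-1}$ on $\varphi_z(U_z)$ and $G_z=0$ outside $(-3,3)^d$. These two sets are at distance at least one, so $G_z$ has Hölder constant at most $2$. Extend it to a function $\mathbb R^d\to[-1,1]$ with the same constant.

Let $n\ge8$ be a power of two with

$$
2Jn^d\le B. \tag{11}
$$

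Put $\theta=8/n$ and $\varepsilon=2\theta^\beta$. For $\nu\in[n^d]$ with base-$n$ digits $\nu_0,\dots,\nu_{d-1}$, define

$$
u_\nu=(-4+\theta\nu_a)_{a\in[d]},\qquad F_{z,\nu}=\lfloor G_z(u_\nu)/\varepsilon\rfloor.
$$

List these integers chart by chart, in increasing order of $\nu$. The first is zero. Two consecutive entries either come from grid points at distance $\theta$ in one chart, or both come from points outside $(-3,3)^d$. In either case they differ by at most one.

By (11), Lemma 3 supplies the differences at two bits each. A sum over earlier indices then recovers the table $(F_{z,\nu})$.

**Step 4: Evaluate the approximation.**

Define

$$
\chi_{z,\nu}(x)=\chi_z(x)\,\varrho\Big(2-\frac{\|\varphi_z(x)-u_\nu\|^2}{d\theta^2}\Big).
$$

At each $x\in\mathcal M$, one of these functions is at least one. If $\chi_{z,\nu}(x)>0$, then $f(x)=G_z(\varphi_z(x))$, and therefore

$$
|\varepsilon F_{z,\nu}-f(x)|\le\varepsilon+2(\sqrt{2d}\,\theta)^\beta\le(1+\sqrt{2d})\,\varepsilon.
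$$

By Lemma 5, the function (8) approximates $f$ within this bound.

Every sum over charts, coordinates or grid points is a sum over one table index. The digits $\nu_a=\lfloor\nu/n^a\rfloor\bmod n$ use the table of powers of two, which is long enough because $n^d\le B\le l^{1/3}\log_2l\le2^w$. Outside Lemma 3 and the computation of $Sx$, all table sizes and constants are at most $CB^2\le l$. So $\Phi$ is computed by a short program, and Lemma 2 provides absolute constants $L_0,k_0,\kappa_0$. It adds an error of at most $1/l\le\varepsilon$.

Finally, take the largest $n$ allowed by (11). Then $n\ge cB^{1/d}$ and $\varepsilon\le C(W\log l)^{-\beta/d}$. □

### 3.2. Proof of Theorem 2

The next lemma finds an adversarial example for every member of a small family.

**Lemma 6.** *Let $\mathcal F$ be a family of $M$ Borel functions on $\mathbb B^D$, and suppose $\delta=\sqrt{\log(2M)/D}\le1/2$. Assign to each $F\in\mathcal F$ a vector $a_F$ of norm $1/2$. Then there are an orthogonal matrix $O$ and vectors $v_F$ with $\|v_F\|\le\delta$ such that*

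$$
F(Oa_F+v_F)\le F(-Oa_F-v_F)\qquad\text{for all }F\in\mathcal F.
$$

*Proof.* On the sphere of radius $1/2$, the set $\{u:F(u)\le F(-u)\}$ has normalized measure at least $1/2$. By concentration of measure [28, Theorem 14.1.1], the points at distance at least $\delta$ from such a set have measure at most $2\exp(-2D\delta^2)$. If $O$ is Haar distributed, each $Oa_F$ is uniform on this sphere. The total failure probability is at most $2M\exp(-2D\delta^2)<1$. □

**Proof of Theorem 2.** Let $\mathcal S\subset\mathbb B^D$ be a round $d$-sphere of radius $1/2$ centered at the origin. It belongs to $\mathfrak M_D(d,\tau,\mathsf v)$.

(a) For every $N$, the sphere $\mathcal S$ contains $N$ points with separation $\theta=c_dN^{-1/d}\le1$. Every assignment of the values $\pm\theta^\beta/2$ to these points extends to a member of $\mathcal H(\beta,\mathcal S)$. If the worst-case error is less than $\theta^\beta/4$, a $\theta^\beta/4$-net of the network class realizes all $2^N$ sign patterns. By (2),

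$$
N\log2\le C_1W\log(4lN/c_d).
$$

Since $W\le l$, this fails for $N=\lceil CW\log l\rceil$ with $C$ large. This proves (a).

(b) Put $c_*=1/(12C_1)$. By (2), the network class has a $1/D$-net $\mathcal F$ of size $M\le D^{2C_1W}\le D^{d/6}$. The number $\delta$ in Lemma 6 is then $O(\sqrt{\log D/D})$.

Let $\theta=D^{-1/5}$ and choose a unit vector $e$ with $e/2\in\mathcal S$. For large $D$, the cap $\{a\in\mathcal S:\langle e,a\rangle\ge0.45\}$ contains at least $c_d\theta^{-d}\ge M$ points with separation $\theta$. Choose distinct $a_F$ among them and apply Lemma 6. After rotating $\mathcal S$, $e$ and the $a_F$, we may assume $O=I$.

Let $\psi(x)=\psi_0(\|x\|^2)$, where $\psi_0$ is a fixed smooth function with $\psi_0(0)=1$ that vanishes on $[1/5,\infty)$. Define

$$
\Psi(x)=x+\sum_{F\in\mathcal F}\Big(\psi\Big(\frac{x-a_F}{\theta}\Big)-\psi\Big(\frac{x+a_F}{\theta}\Big)\Big)v_F.
$$

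The bumps have disjoint supports. Hence, uniformly in $x$,

$$
\|\Psi'(x)-I\|\le C\delta/\theta=o(1),\qquad\|\Psi''(x)\|\le C\delta/\theta^2=o(1).
$$

For large $D$, the map $\Psi$ is a diffeomorphism. The manifold $\mathcal M=\Psi(\mathcal S)$ lies in $\mathbb B^D$ and has volume $(1+o(1))2^{-d}\operatorname{vol}(\mathbb S^d)\le\mathsf v$.

For $x,x'\in\mathcal S$, we have $\operatorname{dist}(x'-x,T_x\mathcal S)=\|x'-x\|^2$. Taylor's formula gives

$$
\operatorname{dist}\big(\Psi(x')-\Psi(x),T_{\Psi(x)}\mathcal M\big)\le(1+o(1))\|\Psi(x')-\Psi(x)\|^2.
$$

By fact 1 above, $\mathcal M$ has reach at least $1/4$.

The function $f(x)=\langle e,x\rangle/2$ belongs to $\mathcal H(\beta,\mathcal M)$. Both points $\pm(a_F+v_F)$ lie on $\mathcal M$, and for large $D$,

$$
f(a_F+v_F)=-f(-a_F-v_F)\ge0.22.
$$

By Lemma 6, $F$ errs by at least $0.22$ at one of them. Every network in the class therefore has error at least $0.22-1/D\ge1/5$. □

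### 3.3. Proof of Theorem 3

(a) General sets have no charts, so we store a net of the embedded set. To make this inexpensive, we first reduce the dimension further. As before, we may assume that $l$ is large. Let $\delta\le1/2$, to be chosen below.

**Step 1: Reduce to dimension $O(\log(1/\delta))$.**

Apply Lemma 4 to $\Sigma=\mathcal X\cup\{0\}$ with $q=4d$ and $\eta=\delta$. This gives $S$ with $m\le\delta^{-C}$. Define $\delta'\le\delta$ by $C_2\delta'^{1/4}\sqrt m=\delta$, and let $\Sigma'$ be a $\delta'$-net of $\Sigma$ of size at most $\delta^{-C}$. Choose a positive even integer $r=O(\log(1/\delta))$ with $2^r\ge|\Sigma'|^2$, and put $m'=C_3r$, where $C_3\ge2$ is an absolute integer constant.

Let $S'\in\mathbb R^{m'\times m}$ have entries $s(u)/\sqrt{m'}$, $u\in[mm']$. Here $s$ comes from (3) with parameters $q'=2r$, $b'=mm'$ and a corresponding prime $p'$. If the entries were independent, Bernstein's inequality for subexponential variables [29, Section 2.8] would give, for a unit vector $y$ and $C_3$ large,

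$$
\Big(\mathbb E\big(\|S'y\|^2-(1-1/p')\big)^r\Big)^{1/r}\le C\big(\sqrt{r/m'}+r/m'\big)\le\tfrac18.
$$

The expression inside the expectation is a polynomial of degree $2r$ in the entries. The same bound therefore holds under $2r$-wise independence. By Markov's inequality, $\|S'y\|\notin[\frac12,2]$ has probability at most $2^{-r}$. So some seed preserves all distances in $S\Sigma'$ within a factor of two.

Put $A=S'S$. We have $\|S'\|\le\sqrt m$, so by (5), moving a point of $\Sigma$ to $\Sigma'$ changes its image under $A$ by at most $\delta$. It follows that

$$
\tfrac12\|x-x'\|-4\delta\le\|Ax-Ax'\|\le2\|x-x'\|+8\delta\qquad(x,x'\in\Sigma). \tag{12}
$$

**Step 2: Store a net.**

For $z$ in a smallest $\delta$-net of $\mathcal X$, let $y_z$ be $Az$ rounded to multiples of $\delta/m'$. Set

$$
\varepsilon=\delta^\beta,\qquad F_z=\lfloor f(z)/\varepsilon\rfloor,\qquad\chi_z(x)=\varrho\big(2-\|Ax-y_z\|^2/(11\delta)^2\big).
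$$

By (12), each $x\in\mathcal X$ has some $\chi_z(x)\ge1$, and $\chi_z(x)>0$ implies $\|x-z\|\le42\delta$. Lemma 5 gives error at most $43\delta^\beta$.

Since $\|Az\|\le6$, the tables $(y_z)$ and $(F_z)$ and the seed of $S'$ take at most $C\delta^{-d}\log^2(1/\delta)$ bits. This is at most $B$ if $\delta=C'(\log^2B/B)^{1/d}$ with $C'$ large.

Outside Lemma 3 and the computation of $Sx$, all table sizes, integers and constants are at most $\delta^{-C}\le B^C$. So are $m$ and $16b'^3$. If $l\ge W^{8C}$ and $l$ is large, then $B^C\le l^{1/4}$ and $\delta\le1/2$, so all the size conditions used above hold. The program is short, and Lemma 2 adds an error of at most $1/l\le\delta$. We take $L_0,k_0,\kappa_0$ large enough for both this program and that of Theorem 1.

(b) Take a $1/D$-net $\mathcal F$ of the network class, of size $M\le D^{2C_1W}$. Apply Lemma 6 with all $a_F$ equal, and call their common image $u$. For large $D$, we have $\|v_F\|\le D^{-1/3}$. Let

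$$
\mathcal X=\{\pm u\}\cup\{\pm(u+v_F):F\in\mathcal F\},\qquad f(x)=\langle u,x\rangle.
$$

As in Section 3.2, every network has error at least $1/4-o(1)$ for this Hölder function. The hypothesis then implies $\mathcal X\notin\mathfrak X_D(\mathsf N)$ for large $D$.

However, $\mathcal N(\mathcal X,t)\le2$ for $t\ge D^{-1/3}$, and $|\mathcal X|\le2M+2$. The covering condition must therefore fail at some $t<D^{-1/3}$. By monotonicity,

$$
\mathsf N(D^{-1/3})\le\mathsf N(t)<2M+2\le4D^{2C_1W}.
$$

This holds for all large $D$, so $\dim\mathsf N\le6C_1W$.

The last assertion of the theorem follows from (b), and from (a) with $d=\lfloor\dim\mathsf N\rfloor+1$ and $W=16d$. □

### 3.4. Proof of Theorem 4

Let $J=2(W+1)^L$ and $n_j=2^{2^{j+2}}$, so that $n_0=16$ and $n_{j+1}=n_j^2$. Put $n=n_J$ and assume $D\ge4n$. Divide the first $4n$ coordinates into $n$ consecutive groups of four.

Let $u$ equal $(1,-1,-1,1)/(4\sqrt n)$ on each group and zero elsewhere, so that $\|u\|=1/2$. For a set $I$ of groups, let $u^I$ equal $u$ on those groups and $-u$ elsewhere. Then $\|u^I-u^{I'}\|^2=|I\triangle I'|/n$.

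For $1\le j\le J$, fix a partition $\mathcal P_j$ of the groups into $n_j$ equal parts. Define

$$
\mathcal X=\{u\}\cup\{u^{I_1\cup\dots\cup I_J}:I_j\in\mathcal P_j\},\qquad f(x)=\langle u,x\rangle.
$$

Points with the same $I_1,\dots,I_j$ are within distance $(2\sum_{i>j}1/n_i)^{1/2}\le2/n_j$ of each other. There are at most $n_1\cdots n_j\le n_{j+1}$ such initial choices. For $2/n_j\le\delta<2/n_{j-1}$, we obtain

$$
\mathcal N(\mathcal X,\delta)\le1+n_{j+1}=1+n_{j-1}^4\le17\delta^{-4}.
$$

For $j>J$ this follows by counting all the points, and for $\delta\ge2/n_0$ two balls suffice. Also $f(u)=1/4$, whereas $f\le-0.24$ on the rest of $\mathcal X$, because $|I_1\cup\dots\cup I_J|\le n/128$.

Run a mean-pooling network on $u$ and freeze its $L$ pooled vectors. The state of a token in each layer is now a function of its input value and its position alone. For each of the two values $\pm1/(4\sqrt n)$, these states are jointly piecewise affine in the position, with at most $(W+1)^L$ pieces. Thus at most $J$ groups span a breakpoint. Choose $I=I_1\cup\dots\cup I_J$ to contain all of them.

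Reversing the signs on any other group does not change the sum of its states, because $\{0,3\}$ and $\{1,2\}$ have the same size and the same sum. By induction over the blocks, the pooled vectors on $u^I$ equal those on $u$. The outputs are then equal too, so the error is at least $1/5$ at one of these two points. □

## 4. Application to Regression

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of $(X,Y)$. Assume that $X$ lies on an unknown $\mathcal M\in\mathfrak M_D(d,\tau,\mathsf v)$, that $|Y|\le4$, and that $\mathbb E[Y\mid X]=f(X)$ with $f\in\mathcal H(\beta,\mathcal M)$.

**Corollary 1.** *There is a randomized least-squares estimator $\widehat T\in\mathcal T_0(W,l)$, with $W\le CN^{d/(2\beta+d)}$ and $l\le\max\{D,CN^3\}$, such that*

$$
\mathbb E\big(\widehat T(X)-f(X)\big)^2\le C\,N^{-2\beta/(2\beta+d)}.
$$

*The estimator uses $d,\tau,\mathsf v,\beta$ but not $\mathcal M$. The constant $C$ depends only on these four quantities.*

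*Proof.* In the proof of Theorem 1, let $n$ be the least power of two that is at least $8N^{1/(2\beta+d)}$. Take $W=\max\{16d,2Jn^d\}$ and $l=\max\{D,W^3,l_0\}$, so that (11) holds.

Draw $N$ independent sets of seeds for (4). Let $\mathcal G$ consist of the transformers obtained from these seeds and all possible contents of the stored tables. Then $\log|\mathcal G|\le\log N+Cn^d$. By the form of (8), every member of $\mathcal G$ is bounded by $4$. With probability at least $1-2^{-N}$, one set of seeds satisfies (5), and then some member of $\mathcal G$ is within $Cn^{-\beta}$ of $f$ on $\mathcal M$.

Let $\widehat T$ minimize the empirical squared error over $\mathcal G$. For bounded responses and a finite bounded class, the expected squared error of this estimator is at most twice the best in the class plus $C(1+\log|\mathcal G|)/N$ [30, Theorem 7.1]. Averaging over the seeds gives the bound

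$$
C\Big(n^{-2\beta}+\frac{n^d+\log N}{N}+2^{-N}\Big)\le C'N^{-2\beta/(2\beta+d)}.\qquad\square
$$

This is the classical minimax rate in dimension $d$ [30, Chapter 3]. The corollary attains it with a transformer, without a logarithmic factor, and with no dependence on $D$ in either the constant or the number of parameters.

## 5. Conclusions

A transformer can approximate Hölder functions on manifolds of bounded geometry with a total number of parameters that does not depend on the ambient dimension. At fixed depth and token dimension and with polynomially bounded weights, we determined the sharp rate in the range of Theorem 1. We also showed that a fixed architecture suffices for a covering profile exactly when the profile has finite dimension. The results cover softmax attention and generalization, the two directions left open in [1].

Several limitations remain. The absolute constants $L_0$ and $k_0$ were not optimized, the weights grow with the number of tokens, and evaluating the network still requires reading the whole input. We treat only $\beta\le1$ and make no claim about gradient training. We do not know whether the logarithmic loss in Theorem 3(a) is needed, or whether Theorem 3(b) holds for unrestricted real weights.
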